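# Sharp Rates for the Generalization Gap of Streaming Federated Learning with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming federated learning (SFL), clients train a common model on temporally dependent data that they discard after each round. Kavian et al. (2026a) bounded the expected margin generalization gap of SFL for linear and self-attention next-token predictors. We improve both bounds by polynomial factors and remove two of their three assumptions on the learning process.

For parameter norm $C$, context length $\rho$ and margin $\theta$, the model-dependent factor falls from $C^2\rho^2/\theta^2$ to $C\sqrt\rho/\theta$ for linear predictors. For self-attention it falls from $C^4\rho/\theta^2$ to $(C+C^2/\sqrt\rho)/\theta$. No logarithm of the sample size remains, and the bound does not diverge with the dictionary size. Clients, rounds, contraction and heterogeneous mixing times enter through one explicit rate, in which the cost of communication saturates.

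For non-expansive local updates, a lower bound determines the sample size needed for a nontrivial margin guarantee up to one logarithm. For cross-entropy we prove upper and lower bounds that match in all the system parameters.

## 1. Introduction

Federated learning lets several clients fit one model by exchanging parameters instead of data (McMahan et al., 2017). In its streaming form, each round uses newly collected observations. When these are tokens or sensor readings, neighboring observations are dependent, and every aggregation passes their influence on to later rounds. A generalization analysis has to account for both effects.

Kavian et al. (2026a) carried out such an analysis for $K$ clients, each of which spreads $N$ Markovian trajectories of length $T$ over $R$ rounds. Their main explicit result concerns Linear and Self-Attention Next-Token Prediction (LNTP and SANTP) over $d$ tokens. In its refined form, it bounds the expected margin gap by

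$$
\mathcal O\left(\frac{C^s\rho^{\bar s}}{\theta^2}\cdot\frac1{KR}\sum_{k,r}\sqrt{\frac{\tilde\tau_{k,\min}\,R\,L_r\log(\rho dNT)}{K^2NT}}\right),\tag{1}
$$

with $(s,\bar s)=(2,2)$ for LNTP and $(4,1)$ for SANTP. Here $\tilde\tau_{k,\min}$ is a mixing time of the history-state process, $q$ is the Lipschitz constant of a local update, and $L_r\ge q^{2(R-r)}\log 2$. Besides the Lipschitz property, they assume a first-order expansion of the updates with quadratic remainder, and a sufficiently large $K$.

Using the Lipschitz property alone, we replace (1) by

$$
\mathcal O\left(\frac{C\beta\sqrt{\log d_*}}{\theta}\,\Gamma\right),\qquad d_*=\min\Big\{d,\ 2+\frac{C^2\rho}{\theta^2}\Big\},\tag{2}
$$

where $\beta=\sqrt\rho$ for LNTP and $\beta=1+C/\sqrt\rho$ for SANTP. The rate $\Gamma$ is defined in Section 4. For a common mixing time $\tau$ and $q\le1$ it equals

$$
\Gamma=\sqrt{\frac{\tau}{KNT}}\cdot\sqrt{\frac HR\,\min\Big\{1,\frac HK\Big\}},\qquad H=\sum_{j=0}^{R-1}q^j.\tag{3}
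$$

Our findings are the following.

- *Smaller dependence on the model*: Up to constants, (2) improves on (1) by a factor of at least $C\rho^{3/2}/\theta$ for LNTP and $C^2\rho/\theta$ for SANTP (Theorem 2).
- *Saturation of the communication cost*: For $q=1$, (1) grows like $\sqrt R$, whereas (2) grows like $\sqrt{\min\{R,K\}}$.
- *Optimality for the margin loss*: For $q=1$ and large dictionaries, the gap can be a constant as soon as $C\beta\Gamma/\theta$ exceeds a constant. The factor $\sqrt{\log d_*}$ cannot be deleted in general (Theorem 3).
- *The exact rate for cross-entropy*: For a fixed model class, the worst-case expected gap has order exactly $\Gamma$, for all $K,R,N,T,q$ and all mixing times between $3\rho$ and $T$ (Theorem 4).

## 2. Related Prior Art

Barnes et al. (2022) and Sefidgaran et al. (2022) showed that averaging local models can improve generalization bounds. Chor et al. (2023) and Sefidgaran et al. (2024) studied the role of $R$ for independent data. Kavian et al. (2026a), the work closest to ours, treat Markovian data, and Kavian et al. (2026b) treat the centralized case. These analyses provide upper bounds. From Sefidgaran et al. (2024) we take the idea of deleting one local model and following the perturbation to the last round. We also delete entire initial stretches of rounds, and show that the better of the two deletions, chosen separately for each client and round, gives the right rate.

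Uniform deviations of dependent sequences are commonly handled by blocking (Yu, 1994; Mohri and Rostamizadeh, 2009), which under geometric mixing uses blocks of logarithmic length. Regeneration methods require an atom or a minorization condition (Bertail and Portier, 2019). Our Lemma 1 needs only a total-variation mixing time and allows time-inhomogeneous chains. It combines three known devices: the simultaneous coupling of Kleinberg and Tardos (2002) and Angel and Spinka (2019), restarts from the past as in Propp and Wilson (1996), and finite-range approximation in the manner of Wu (2005).

For multiclass linear predictors on independent data, vector contraction costs a factor $\sqrt d$ (Maurer, 2016). Covering arguments cost logarithms of both $d$ and the sample size (Lei et al., 2019). We use PAC-Bayesian Gaussian smoothing (Langford and Shawe-Taylor, 2002; McAllester, 2003) and treat the smoothing error as a class with a small Lipschitz constant. The latter idea is due to Larsen and Schalburg (2025), who used it for halfspaces. Discarding rows of small norm is borrowed from Kavian et al. (2026a).

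Norm-based bounds for attention on independent examples appear in Edelman et al. (2022) and Trauger and Tewari (2024). Yüksel and Flammarion (2025) and Kong et al. (2026) analyze centralized next-token prediction.

## 3. Notation and Problem Setup

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The letter $c$ denotes a positive universal constant that may change between occurrences. The $\epsilon_i$ are independent uniform signs, and $G$ is a standard Gaussian vector.

### 3.2 Data Generation Process

A trajectory $X_1,\dots,X_T\in[d]$, with $d\ge2$, is a possibly time-inhomogeneous Markov process of order $\rho\ge1$. We set $X_t=\varnothing$ for $t\le0$. Token $x$ is encoded by the basis vector $e_x$, and $e_\varnothing=0$. The history state $Z_t=(X_t,\dots,X_{t-\rho+1})$ is a Markov chain. The loss at time $t$ depends on the *window* $Y_t=(X_t,\dots,X_{t-\rho})$.

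On a window $y=(x_0,x_1,\dots,x_\rho)$ with target $x_0$, both architectures output logits $g_w(y)=Mu$.

- **LNTP:** $w=M=(M_1,\dots,M_\rho)\in\mathbb R^{d\times\rho d}$ and $u=(e_{x_1},\dots,e_{x_\rho})$. Set $\kappa=\beta=\sqrt\rho$.
- **SANTP:** $w=(M,Q)$ with $M,Q\in\mathbb R^{d\times d}$, and $u=\sum_{j=1}^\rho\alpha_je_{x_j}$. Here $\alpha$ is the softmax of the scores $e_{x_j}^\top Qe_{x_1}/\sqrt\rho$. Set $\kappa=1$ and $\beta=1+C/\sqrt\rho$.

In both cases $\|u\|\le\kappa$, and the parameter set is $\mathcal W=\{w:\|w\|\le C\}$. As in the proof of Kavian et al. (2026a), the SANTP parameters that are updated and averaged are the value matrix $M$ and the key–query product $Q$. Our upper bounds hold unchanged for convex subsets of $\mathcal W$ containing $0$. Their class $\{\|M\|,\|Q\|\le C\}$ is therefore covered on replacing $C$ by $\sqrt2C$.

### 3.3 Streaming FL

In round $r$, client $k$ receives a dataset $S_{k,r}$ of $N/R$ trajectories with law $\mu_k$, and a random seed $V_{k,r}$. All trajectories and seeds are independent. From a fixed $\overline W^{(0)}\in\mathcal W$, the system computes

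$$
W_k^{(r)}=\mathcal A_{k,r}\big(S_{k,r},\overline W^{(r-1)},V_{k,r}\big)\in\mathcal W,\qquad \overline W^{(r)}=\frac1K\sum_kW_k^{(r)}.
$$

**Assumption 1.** There is $q>0$ such that $\mathcal A_{k,r}(s,\cdot,v)$ is $q$-Lipschitz for all $k,s,v$ and all $r\ge2$.

This is the contraction assumption of Kavian et al. (2026a). The updates need not be gradient steps.

### 3.4 Generalization Gap

For a test loss $\ell^-$ and a training loss $\ell^+$, define

$$
\operatorname{gen}(\mathbf S,w)=\frac1{KNT}\sum_{k,r}\ \sum_{X\in S_{k,r}}\ \sum_{t=1}^T\Big(\mathbb E_{X'\sim\mu_k}\ell^-(w,Y'_t)-\ell^+(w,Y_t)\Big).\tag{4}
$$

Let $\eta(w,y)=g_w(y)_{x_0}-\max_{l\ne x_0}g_w(y)_l$. The margin gap $\operatorname{gen}_\theta$ bounded in (1) corresponds to $\ell^\pm=\mathbf 1\{\eta<\pm\theta/2\}$. The cross-entropy gap $\operatorname{gen}_{\rm CE}$ corresponds to $\ell^\pm=\log\sum_le^{g_w(y)_l}-g_w(y)_{x_0}$.

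## 4. Bounds on the Generalization Gap

**Definition 1 (Mixing time).** For an integer $\tau\ge1$, a trajectory is *$\tau$-mixing* if

$$
d_{\rm TV}\big(\mathbb P(Z_{i+\tau}\in\cdot\mid Z_i=z),\ \mathbb P(Z_{i+\tau}\in\cdot\mid Z_i=z')\big)\le\tfrac14
$$

for all $0\le i\le T-\tau$ and all $z,z'$ in the support of $Z_i$. Throughout, $\mu_k$ is $\tau_k$-mixing.

The parameter in (1) is $\tilde\tau_{\min}=\inf_\delta\tilde\tau(\delta)\big(\frac{2-\delta}{1-\delta}\big)^2$, where $\tilde\tau(\delta)$ is the mixing time at tolerance $\delta$. Total-variation contraction coefficients are submultiplicative, and $\lceil\frac{\log4}{1-\delta}\rceil\le\big(\frac{2-\delta}{1-\delta}\big)^2$. Hence we can always take $\tau_k\le\tilde\tau_{k,\min}$.

**Definition 2 (Rate).** With $\bar q=\min\{q,1\}$, let

$$
\Phi=\min_{A\subseteq[K]\times[R]}\Bigg\{\frac1K\sum_{(k,r)\notin A}q^{R-r}\sqrt{\tau_k}+\Big(\sum_{(k,r)\in A}\bar q^{\,R-r}\tau_k\Big)^{1/2}\Bigg\},\qquad\Gamma=\frac{\Phi}{K\sqrt{RNT}}.
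$$

If $q\le1$ and $\tau_k=\tau$, the objective is $\sqrt\tau\,(H-x/K+\sqrt x)$ with $x=\sum_Aq^{R-r}\in[0,KH]$. It is concave in $x$, so $\Phi=\sqrt\tau\min\{H,\sqrt{KH}\}$. This gives (3).

### 4.1 Uniform Deviations along Markovian Trajectories

For a uniformly bounded family $\mathcal F$ of functions on windows, let $\mathfrak R(\mathcal F)$ be the least constant such that

$$
\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_i\lambda_if(y_i)\le\mathfrak R(\mathcal F)\,\|\lambda\|
$$

for all finite lists of windows $y_i$ and real weights $\lambda_i$.

**Lemma 1.** *Consider finitely many independent trajectories, of which the $i$-th is $\tau^{(i)}$-mixing. Then*

$$
\mathbb E\sup_{f\in\mathcal F}\sum_i\sum_{t=1}^T\big(\mathbb Ef(Y_t^{(i)})-f(Y_t^{(i)})\big)\le23\,\mathfrak R(\mathcal F)\Big(T\sum_i\tau^{(i)}\Big)^{1/2}.
$$

The proof is in Appendix B.

*Proof sketch.* We approximate each block of $\tau$ windows by restarting the chain $m$ blocks earlier with the same randomness. The differences between successive approximations are $m$-dependent and vanish except with probability exponentially small in $m$. Their Rademacher averages therefore form a convergent series.

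### 4.2 A Localized Generalization Bound

**Definition 3.** The pair $(\ell^-,\ell^+)$ has *local complexity at most $\Lambda$* if, for every $w_0\in\mathcal W$ and $a>0$, there is a family $\mathcal F=\{f_w:w\in\mathcal W,\ \|w-w_0\|\le a\}$ with

$$
\ell^-(w,\cdot)\le f_w\le\ell^+(w,\cdot)\qquad\text{and}\qquad\mathfrak R(\mathcal F)\le a\Lambda.
$$

**Theorem 1.** *Under Assumption 1, if the losses have local complexity at most $\Lambda$, then*

$$
\mathbb E\big[\operatorname{gen}(\mathbf S,\overline W^{(R)})\big]\le46\,C\Lambda\Gamma.
$$

The proof is in Appendix C.

*Proof sketch.* The final model lies within $Cq^{R-r}/K$ of a point independent of $S_{k,r}$. It also lies within $Cq^{R-r}$ of a point independent of all data up to round $r$. We apply Lemma 1 on the first kind of ball for pairs outside $A$, and on the second kind for pairs in $A$.

## 5. Generalization Bounds for Next-Token Prediction

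### 5.1 Margin-Based Generalization Gap

**Theorem 2.** *Under Assumption 1, for both LNTP and SANTP and every $\theta>0$,*

$$
\mathbb E\big[\operatorname{gen}_\theta(\mathbf S,\overline W^{(R)})\big]\le c\,\frac{C\beta\sqrt{\log d_*}}{\theta}\,\Gamma.
$$

The proof is in Appendix D.

*Proof sketch.* Only $\mathcal O(d_*)$ rows of $M$ can noticeably affect the largest logit. After discarding the others, we smooth the error indicator with Gaussian noise in parameter space. The smoothed part is controlled by a change of measure. The remainder has so small a Lipschitz constant that the dimension factor in vector contraction cancels.

**Remark 1 (Comparison with (1)).** The choice $A=\emptyset$ gives

$$
\Gamma\le\frac1{KR}\sum_{k,r}\sqrt{\frac{\tau_kR\,q^{2(R-r)}}{K^2NT}}.
$$

For $C\ge1$, as assumed for (1), this yields the improvement factors stated in the introduction. Those factors are at least $\rho/4$ unless $\theta>4C\kappa$, in which case the gap is nonpositive.

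Kavian et al. (2026a) also state (1) with the mixing time $\tau_{k,\min}$ of the token chain and one more factor $\rho$. When the tokens form a Markov chain, we can take $\tau_k\le\tau_{k,\min}+\rho-1\le\rho\,\tau_{k,\min}$. That version is therefore improved as well.

### 5.2 Lower Bounds for the Margin Loss

**Theorem 3.**

*(i) Let $q=1$ and $\tau_k=\tau$. Suppose that $3$ divides $\rho$, that $100\rho\le\tau\le T$, that $d\ge100(KNT)^2+3$, and that $\theta\le C\kappa/32$. For either architecture, if $C\beta\Gamma/\theta\ge304$, then some SFL system satisfying Assumption 1, with identically distributed clients, has $\mathbb E[\operatorname{gen}_\theta]\ge1/5$.*

*(ii) There is a sequence of LNTP systems with $K=R=1$, $\rho=2$ and $d_*\to\infty$ along which $\mathbb E[\operatorname{gen}_\theta]\ge1/7$ and $C\beta\Gamma\sqrt{\log d_*}/\theta\le17$.*

The proof, in Appendix E, constructs clients that memorize their data. Thus, for $q=1$ and under the conditions of (i), the number of tokens per client needed to guarantee an expected gap below $1/5$ is of order

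$$
\frac{\tau\,C^2\beta^2}{\theta^2}\cdot\frac{\min\{R,K\}}{K^2},
$$

up to a factor $\log d_*$. In particular, both terms of $C\beta=C+C^2/\sqrt\rho$ are needed for SANTP.

### 5.3 Cross-Entropy Generalization Gap

The cross-entropy bounds of Kavian et al. (2026a) are expressed through mutual information and rate-distortion functions. The next result is explicit and two-sided.

**Theorem 4.** *The following hold for both architectures.*

*(i) Under Assumption 1, $\ \mathbb E[\operatorname{gen}_{\rm CE}(\mathbf S,\overline W^{(R)})]\le c\,C\beta\log^{3/2}(\rho d)\,\Gamma$.*

*(ii) Let $d\ge3$ and $3\rho\le\tau_k\le T$ for all $k$. For every $q>0$, some SFL system satisfying Assumption 1 has $\ \mathbb E[\operatorname{gen}_{\rm CE}(\mathbf S,\overline W^{(R)})]\ge c\,C\kappa\,\Gamma$.*

The proof is in Appendix F. The ratio of the two bounds does not depend on $K,R,N,T,q$ or the $\tau_k$. It is $\mathcal O(\log^{3/2}(\rho d))$ for LNTP, and also for SANTP when $\rho\ge C^2$. The condition $\tau_k\ge3\rho$ is mild, since the history state retains each token for $\rho$ steps.

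## 6. Application

### 6.1 Advantage of Distributed Processing

A centralized learner with all $KN$ trajectories and a single round has rate $\sqrt{\tau/(KNT)}$. For $q=1$, (3) multiplies this by $\min\{1,\sqrt{R/K}\}$. By Theorem 4, this is a comparison of actual worst-case cross-entropy gaps. The distributed advantage suggested by earlier upper bounds is therefore real when $R\ll K$, and is at most a constant factor once $R\ge K$.

### 6.2 Effect of Communication

Fix the data budget and a common mixing time, and let $q<1$. Then $H$ has order $\min\{R,1/(1-q)\}$. By (3), the rate grows like $\sqrt R$ until $R$ reaches $\min\{K,1/(1-q)\}$. It then stays at the same order until $R$ reaches $1/(1-q)$. Beyond that point it decays like $R^{-1/2}$, because early rounds are forgotten.

### 6.3 Effect of Data Heterogeneity across Clients

Let $q=1$. If $R\le K$, the Cauchy–Schwarz inequality shows that $A=\emptyset$ is optimal, so the rate depends on the mean of the $\sqrt{\tau_k}$, as in (1). In general, concavity gives an optimal $A$ that contains all or none of each client's rounds. If $R\ge K^2$, the best such set is $[K]\times[R]$, so the rate depends on the square root of the mean of the $\tau_k$.

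### 6.4 Scope of the Lower Bounds

Our lower bounds concern the worst algorithm allowed by Assumption 1, and a particular method such as SGD may do better. Theorem 3 locates the threshold for a constant margin gap. It does not determine the best dependence on $K$ and $R$ when that gap is small. We also leave open the exact logarithm in Theorem 4, and its dependence on $C$ for SANTP when $C^2\gg\rho$.

# Appendices

Appendix A states the standard inequalities that we use. Appendices B–F prove Lemma 1 and Theorems 1–4, in that order.

## A. Standard Tools

Items (T1), (T4) and (T5) can be found in Ledoux and Talagrand (1991). We write $\mathcal N$ for covering numbers.

**(T1) Symmetrization.** For independent $\xi_i$ and a bounded family of functions $h$,
$$\mathbb E\sup_h\sum_i(\mathbb Eh(\xi_i)-h(\xi_i))\le2\,\mathbb E\sup_h\sum_i\epsilon_ih(\xi_i).$$

**(T2) Donsker–Varadhan.** For bounded $\phi$, $\ \mathbb E_P\phi\le D(P\|P_0)+\log\mathbb E_{P_0}e^\phi$.

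**(T3) Vector contraction** (Maurer, 2016). If $|\psi_i(w)-\psi_i(w')|\le\|\phi_i(w)-\phi_i(w')\|$ for vector-valued maps $\phi_i$, then
$$\mathbb E\sup_w\sum_i\epsilon_i\psi_i(w)\le\sqrt2\,\mathbb E\sup_w\sum_{i,l}\epsilon_{il}\,\phi_i(w)_l.$$

**(T4) Dudley's inequality.** Let a centered process on $\mathcal T$ have sub-Gaussian increments with respect to a seminorm $\|\cdot\|_*$. Its expected supremum is at most $c\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,\|\cdot\|_*,\varepsilon)}\,d\varepsilon$.

**(T5) Dual Sudakov inequality.** For the Euclidean unit ball $\mathbb B$ and any seminorm, $\ \varepsilon\sqrt{\log\mathcal N(\mathbb B,\|\cdot\|_*,\varepsilon)}\le c\,\mathbb E\|G\|_*$.

## B. Proof of Lemma 1

Write $\mathfrak R=\mathfrak R(\mathcal F)$. For a list $B$ of windows, put $\bar f(B)=\sum_{y\in B}f(y)$. This is the mean of $|B|f(y)$ for $y$ uniform in $B$. Jensen's inequality therefore gives, for any fixed lists $B_i$,

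$$
\mathbb E\sup_f\sum_i\epsilon_i\bar f(B_i)\le\mathfrak R\Big(\sum_i|B_i|^2\Big)^{1/2}.\tag{5}
$$

**Step 1: a simultaneous coupling.** Attach independent unit exponentials $E_z$ to the points of a finite set. For a probability vector $p$, the point $F(p)=\arg\min_zE_z/p(z)$ has law $p$. If $p(z),p'(z)>0$, integrating over $E_z$ gives

$$
\mathbb P\big(F(p)=F(p')=z\big)=\Big[\sum_{z'}\max\Big\{\frac{p(z')}{p(z)},\frac{p'(z')}{p'(z)}\Big\}\Big]^{-1}\ge\frac{\min\{p(z),p'(z)\}}{1+d_{\rm TV}(p,p')}.
$$

Summing over $z$ shows that $d_{\rm TV}(p,p')\le1/4$ implies $\mathbb P(F(p)\ne F(p'))\le2/5$.

Take one $\tau$-mixing trajectory. Cut its windows into consecutive blocks $B_1,B_2,\dots$ of length $\tau$, the last possibly shorter. Given the state $z$ at time $(j-1)\tau$, generate block $j$ in two stages. First draw its terminal state by applying $F$ to the conditional law of that state given $z$. Then use a uniform variable to draw the block conditionally on both endpoints.

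Let $U_j$ collect the exponentials and the uniform variable of block $j$, and take the $U_j$ independent. By the Markov property, the trajectory so generated has the correct law. Consider two runs that use the same $U_j$ on a full block. They coincide if they start at the same state. Otherwise they end in different states with probability at most $2/5$.

**Step 2: restarts.** Fix a reference state in the support of each $Z_t$. For $m\ge0$, let $B_j^m$ be block $j$ of the run that uses the same $U$'s but starts from the reference state at time $\max\{j-1-m,0\}\tau$.

Then $B_j^m$ depends only on $U_{j-m},\dots,U_j$. Since $Z_0$ is deterministic, $B_j^m=B_j$ for $m\ge j-1$. For $1\le m\le j-1$, the runs defining $B_j^m$ and $B_j^{m-1}$ share $m-1$ full blocks before block $j$. Hence

$$
\mathbb P(B_j^m\ne B_j^{m-1})\le(2/5)^{m-1}\qquad(m\ge1).\tag{6}
$$

**Step 3: summation.** Carry out this construction independently for each trajectory $i$. Let $V=\sum_{i,j}|B_{i,j}|^2\le T\sum_i\tau^{(i)}$. We have the finite expansion

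$$
\bar f(B_{i,j})=\bar f(B^0_{i,j})+\sum_{m\ge1}\big[\bar f(B^m_{i,j})-\bar f(B^{m-1}_{i,j})\big],
$$

and we bound the expected supremum of each centered level separately. The blocks $B^0_{i,j}$ are independent, so by (T1) and (5), level $0$ contributes at most $2\mathfrak R\sqrt V$.

Fix $m\ge1$ and a residue $s$ modulo $m+1$. The pairs $(B^m_{i,j},B^{m-1}_{i,j})$ with $j\equiv s$ are independent. Apply (T1), condition on these pairs, and drop those whose two blocks coincide. Applying (5) to each of the two remaining sums bounds this contribution by $4\mathfrak R\,\mathbb E\sqrt{V_{m,s}}$, where

$$
V_{m,s}=\sum_i\sum_{j\equiv s}|B_{i,j}|^2\,\mathbf 1\{B^m_{i,j}\ne B^{m-1}_{i,j}\}.
$$

By (6) and Cauchy–Schwarz, $\sum_s\mathbb E\sqrt{V_{m,s}}\le\sqrt{(m+1)V}\,x^{m-1}$ with $x=\sqrt{2/5}$. Jensen's inequality for the geometric distribution gives

$$
\sum_{m\ge1}\sqrt{m+1}\,x^{m-1}\le\frac1{1-x}\Big(1+\frac1{1-x}\Big)^{1/2}<5.25.
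$$

The total is at most $(2+21)\mathfrak R\sqrt V$. ∎

## C. Proof of Theorem 1

For $\mathcal G\subseteq[K]\times[R]$, let $\operatorname{gen}_{\mathcal G}$ be the part of (4) with $(k,r)\in\mathcal G$, evaluated at $\overline W^{(R)}$. Suppose that $W_0\in\mathcal W$ is independent of $(S_{k,r})_{(k,r)\in\mathcal G}$ and that $\|\overline W^{(R)}-W_0\|\le a$ almost surely.

Condition on $W_0$, and bound $\operatorname{gen}_{\mathcal G}$ by the supremum over the family of Definition 3. Lemma 1 then gives

$$
\mathbb E[\operatorname{gen}_{\mathcal G}]\le\frac{23\,a\Lambda}{KNT}\Big(\frac{NT}R\sum_{(k,r)\in\mathcal G}\tau_k\Big)^{1/2}=\frac{23\,a\Lambda}{K\sqrt{RNT}}\Big(\sum_{(k,r)\in\mathcal G}\tau_k\Big)^{1/2}.\tag{7}
$$

For fixed data and seeds, each map $\overline W^{(r-1)}\mapsto\overline W^{(r)}$ with $r\ge2$ is $q$-Lipschitz. Let $A$ attain the minimum in Definition 2.

*Pairs outside $A$.* For $(k,r)\notin A$, replace $W_k^{(r)}$ by $0$ and run the remaining rounds with the same data and seeds. The output $W_0$ is independent of $S_{k,r}$. Thus (7) applies to $\mathcal G=\{(k,r)\}$ with $a=Cq^{R-r}/K$.

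*Pairs in $A$.* For $i\ge0$, let $\mathcal R_i=\{r\in[R]:2^{-i-1}<\bar q^{R-r}\le2^{-i}\}$. If this set is nonempty, let $s$ be its largest element. Then $q^{R-s}\le2^{-i}$. This includes the case $q\ge1$, in which $i=0$ and $s=R$.

Replace $\overline W^{(s)}$ by $0$ and run the remaining rounds. The output is independent of all data up to round $s$. Thus (7) applies to $\mathcal G_i=A\cap([K]\times\mathcal R_i)$ with $a=C2^{-i}$. By Cauchy–Schwarz,

$$
\sum_i2^{-i}\Big(\sum_{\mathcal G_i}\tau_k\Big)^{1/2}\le\Big(2\sum_i2^{-i}\sum_{\mathcal G_i}\tau_k\Big)^{1/2}\le2\Big(\sum_A\bar q^{R-r}\tau_k\Big)^{1/2}.
$$

Adding all contributions gives at most $46\,C\Lambda\Phi/(K\sqrt{RNT})$. ∎

## D. Proof of Theorem 2

### D.1 Gaussian Smoothing

**Lemma 2.** *Let $D\ge2$ and $\gamma>0$. For each window $y$, let $m_y(w)=h_y(\mathsf A_yw)$ be defined on a Euclidean space. Assume that $\mathsf A_y$ has at most $D$ rows, each of norm at most $b$, and that $h_y$ is $1$-Lipschitz for $\|\cdot\|_\infty$.*

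*Then there are functions $f_w(y)\in[0,1]$, equal to $1$ when $m_y(w)\le-\gamma$ and to $0$ when $m_y(w)\ge\gamma$, such that for all $w_0$ and $a$,*

$$
\mathfrak R\big(\{f_w:\|w-w_0\|\le a\}\big)\le19\,ab\sqrt{\log D}/\gamma.
$$

*Proof.* Let $\sigma=\gamma/(b\sqrt{24\log D})$ and $\psi_y(w)=\mathbb P(m_y(w+\sigma G)<0)$. A union bound gives $\mathbb P(\sigma\|\mathsf A_yG\|_\infty\ge\gamma/2)\le2D^{-2}\le1/D$. Therefore

$$
|m_y(w)|\ge\gamma/2\quad\Longrightarrow\quad\big|\mathbf 1\{m_y(w)<0\}-\psi_y(w)\big|\le1/D.\tag{8}
$$

Let $\chi_y$ be $2|m_y|/\gamma-1$ clipped to $[0,1]$, and define

$$
\Delta_y=\chi_y\cdot\big(\mathbf 1\{m_y<0\}-\psi_y\big),\qquad f_w(y)=\psi_y(w)+\Delta_y(w).
$$

Then $f_w(y)$ is a convex combination of $\psi_y(w)$ and the indicator, and it equals the indicator when $|m_y(w)|\ge\gamma$. It remains to bound the Rademacher averages of the two summands. Fix windows $y_i$ and weights $\lambda_i$.

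*The smoothed part.* For $\|w-w_0\|\le a$, the divergence of $N(w,\sigma^2I)$ from $N(w_0,\sigma^2I)$ is at most $a^2/(2\sigma^2)$. For $t>0$, apply (T2) to $\phi(v)=t\sum_i\epsilon_i\lambda_i\mathbf 1\{m_{y_i}(v)<0\}$. Then take the supremum over $w$ and the expectation over the signs. Jensen's inequality and $\mathbb E_\epsilon e^{\phi(v)}\le e^{t^2\|\lambda\|^2/2}$ yield

$$
\mathbb E\sup_w\sum_i\epsilon_i\lambda_i\psi_{y_i}(w)\le\inf_{t>0}\Big\{\frac{a^2}{2\sigma^2t}+\frac{t\|\lambda\|^2}2\Big\}=\frac{a\|\lambda\|}\sigma.
$$

*The remainder.* Differentiating the Gaussian density gives

$$
\nabla\psi_y(w)=\sigma^{-1}\,\mathbb E\big[G\,\big(\mathbf 1\{m_y(w+\sigma G)<0\}-\psi_y(w)\big)\big].
$$

Applying Cauchy–Schwarz in each direction, $\|\nabla\psi_y\|\le\sigma^{-1}\sqrt{\psi_y(1-\psi_y)}$. By (8), this is at most $1/(\sigma\sqrt D)$ wherever $|m_y|\ge\gamma/2$. Moreover, $\chi_y$ is Lipschitz with constant $2b/\gamma\le1/\sigma$.

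The function $\Delta_y$ vanishes on $\{|m_y|\le\gamma/2\}$ and is locally Lipschitz. Along any unit-speed line, the product rule and (8) bound its derivative almost everywhere by

$$
\frac1{\sigma D}+\frac1{\sigma\sqrt D}\le\frac2{\sigma\sqrt D}.
$$

So $\Delta_y$ is Lipschitz with this constant. It depends on $w$ only through $\mathsf O_yw$, where the at most $D$ rows of $\mathsf O_y$ form an orthonormal basis of the row space of $\mathsf A_y$. By (T3),

$$
\mathbb E\sup_w\sum_i\epsilon_i\lambda_i\Delta_{y_i}(w)\le\frac{2\sqrt2}{\sigma\sqrt D}\,\mathbb E\sup_w\sum_{i,l}\epsilon_{il}\lambda_i\big(\mathsf O_{y_i}(w-w_0)\big)_l\le\frac{2\sqrt2}{\sigma\sqrt D}\cdot a\sqrt D\,\|\lambda\|.
$$

Since $(1+2\sqrt2)\sqrt{24}<19$, the lemma follows. ∎

### D.2 Sensitivity of Attention

The derivative of the softmax in a direction $v$ has $\ell_1$ norm $\sum_j\alpha_j|v_j-\langle\alpha,v\rangle|$. This is at most the standard deviation of $v$ under $\alpha$, and hence at most $\|v\|_\infty$.

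Now let all entries of $M$ and $Q$ change by at most $\varepsilon$, with the entries of $M$ staying in $[-C,C]$. Then $\alpha$ changes by at most $\varepsilon/\sqrt\rho$ in $\ell_1$. Each logit therefore changes by at most

$$
\varepsilon+C\varepsilon/\sqrt\rho=\beta\varepsilon.\tag{9}
$$

### D.3 Local Complexity of the Margin Losses

By Theorem 1, it suffices to show that the local complexity is at most $c\beta\sqrt{\log d_*}/\theta$. We have $|\eta|\le2C\kappa$. If $\theta>4C\kappa$, then $\ell^-=0$ and we may take $f_w=0$. Assume from now on that $\theta\le4C\kappa$.

Fix $w_0\in\mathcal W$, with output matrix $M^0$. Put $\delta=\theta/(16\kappa)$ and $n_0=\lceil C^2/\delta^2\rceil$. To each $w\in\mathcal W$ we attach a matrix $\widetilde M$ with $n=\min\{d,2n_0+1\}$ rows. If $d\le2n_0$, take $\widetilde M=M$. Otherwise define

$$
I_0=\{l:\|M^0[l,\cdot]\|>\delta\},\qquad I(M)=\{l\notin I_0:\|M[l,\cdot]\|>2\delta\}.
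$$

Both sets have at most $n_0$ elements. Copy the rows of $M$ indexed by $I_0$, in increasing order, into the first $n_0$ slots of $\widetilde M$. Copy those indexed by $I(M)$ into the next $n_0$ slots. All unused rows, including the last, are zero.

At least one row of $M$ is discarded, and every discarded row has norm at most $2\delta$. Consequently, whenever $\|u\|\le\kappa$,

$$
\big|\max_l(\widetilde Mu)_l-\max_l(Mu)_l\big|\le2\delta\kappa=\theta/8.\tag{10}
$$

Also $I(M^0)=\emptyset$, and $\|M[l,\cdot]\|\le2\|M[l,\cdot]-M^0[l,\cdot]\|$ for $l\in I(M)$. Hence $\|\widetilde M-\widetilde{M^0}\|\le2\|M-M^0\|$. The lifted parameter $\tilde w=(w,\widetilde M)$ thus satisfies

$$
\|\tilde w-\tilde w_0\|\le3\|w-w_0\|.\tag{11}
$$

Both (10) and (11) also hold when $\widetilde M=M$.

On the whole lifted space, regarding $\widetilde M$ as a free variable, define

$$
m_y(\tilde w)=(Mu)_{x_0}-\max_l(\widetilde Mu)_l+\theta/4.
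$$

For SANTP, the entries of $M$ and $\widetilde M$ are clipped to $[-C,C]$ in this formula. This has no effect on lifts of points of $\mathcal W$. The hypothesis of Lemma 2 holds with $b=2\beta$ in both cases:

- For LNTP, $m_y$ is a $2$-Lipschitz function, for $\|\cdot\|_\infty$, of $D=n+1$ linear forms of norm at most $\sqrt\rho$.
- For SANTP, $m_y$ depends on at most $D=(n+2)\min\{\rho,d\}$ coordinates. By (9), it is $2\beta$-Lipschitz in them for $\|\cdot\|_\infty$.

In both cases $n\le512\,d_*$. For SANTP, $\theta\le4C$ also gives $\min\{\rho,d\}\le16\,d_*$. Hence $\log D\le c\log d_*$.

Apply Lemma 2 with $\gamma=\theta/8$, and evaluate the resulting functions at the lifts $\tilde w$. By (10), $m_y(\tilde w)$ is within $\theta/8$ of $\min\{\eta(w,y),0\}+\theta/4$. So $f_{\tilde w}(y)=1$ when $\eta<-\theta/2$, and $f_{\tilde w}(y)=0$ when $\eta\ge0$. This proves $\ell^-\le f_{\tilde w}\le\ell^+$.

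By (11), the family indexed by $\|w-w_0\|\le a$ has $\mathfrak R\le c\,a\beta\sqrt{\log d_*}/\theta$, as required. ∎

## E. Proof of Theorem 3

Matrix entries that are not specified below are zero.

### E.1 Part (i)

**Data.** Reserve three tokens $\circ,\bullet,\star$, and call the other $d-3$ tokens *keys*. Choose a multiple $p$ of $3$ in $[\tau/2,\tau-\rho]$. A trajectory consists of independent segments of length $p$, the last possibly truncated. Each segment repeats the pattern $b,\circ,\bullet$ for a single uniformly drawn key $b$.

This process has order $3\le\rho$. It is $\tau$-mixing, because $Z_i$ and $Z_{i+\tau}$ involve different segments. Each dataset $S_{k,r}$ contains $n=(N/R)\lceil T/p\rceil\le4NT/(R\tau)$ segments.

Call a position *interior* if it is not among the first $\rho$ of its segment. Its context then contains $\rho/3$ copies each of $b$, $\circ$ and $\bullet$. At most $4\rho T/\tau\le0.04\,T$ positions are not interior. At least $0.33\,T$ positions have target $\circ$, so at least $0.29\,T$ are interior with that target.

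**Models.** We construct $w_0$ with $\|w_0\|\le C/2$, and orthogonal vectors $v_b$ of a common norm $\nu\le38\theta/\beta$. For every set $\mathcal B$ of keys, the model $w_0+\sum_{b\in\mathcal B}v_b$ will have the following property.

> (P) At an interior position, $\eta\ge\theta/2$ if the target is $\circ$ and the key is in $\mathcal B$. Otherwise $\eta\le-\theta$.

For LNTP, let $w_0$ have $M_j[\star,\circ]=3\theta/\rho$, and let $v_b$ have $M_j[\circ,b]=6\theta/\rho$, for all $j$. The only possibly nonzero logits are $g_\star=\theta$ and $g_\circ=2\theta\mathbf 1\{b\in\mathcal B\}$. So (P) holds, with $\nu=6\theta/\sqrt\rho$.

For SANTP there are two options. The first lets $w_0$ have $M[\star,\circ]=3\theta$ and $v_b$ have $M[\circ,b]=6\theta$. It gives the same logits, with $\nu=6\theta$.

The second stores the keys in the attention matrix. Let $w_0$ have

$$
M[\circ,\circ]=-M[\circ,\bullet]=C/4,\qquad M[\star,\circ]=M[\star,\bullet]=3\theta/2,
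$$

and let $v_b$ have $Q[\circ,b]=s\sqrt\rho$, where $s=32\theta/C\le1$. Suppose that the target is $\circ$ and $b\in\mathcal B$. The query token is then $b$, so

$$
g_\circ=\frac C4\cdot\frac{e^s-1}{e^s+2}\ge\frac{Cs}{16}=2\theta,\qquad g_\star\le\frac{3\theta}2.
$$

In all other cases attention is uniform, $g_\circ=0$ and $g_\star=\theta$. So (P) holds, with $\nu=32\theta\sqrt\rho/C$.

The option with the smaller $\nu$ has $\nu\beta\le6\theta+32\theta$. In all three constructions, $\theta\le C\kappa/32$ implies $\|w_0\|\le C/2$.

**Algorithm.** Start at $w_0$. Let $W_k^{(r)}$ be the Euclidean projection onto $\mathcal W$ of $\overline W^{(r-1)}+K\sum_bv_b$, where the sum runs over the keys in $S_{k,r}$. This update is $1$-Lipschitz.

The $KRn\le KNT$ training keys are distinct with probability at least $0.995$. On that event, if no projection has yet been active, each vector to be projected has norm at most

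$$
\frac C2+\nu\sqrt{KRn}+K\nu\sqrt n\le\frac C2+\frac{4\nu}\Gamma\le C.
$$

The first inequality uses (3) with $H=R$, and the second uses $C\beta\Gamma\ge304\theta$. By induction, no projection is ever active. Hence $\overline W^{(R)}=w_0+\sum_{b\in\mathcal B}v_b$, where $\mathcal B$ is the set of training keys.

A fresh key avoids $\mathcal B$ with probability at least $0.99$. By (P), test loss minus training loss is at least $0.99$ at interior positions with target $\circ$, and is zero at the other interior positions. It is at least $-1$ everywhere. Therefore

$$
\mathbb E[\operatorname{gen}_\theta]\ge0.995\,(0.99\cdot0.29-0.04)-0.005>1/5.\qquad∎
$$

### E.2 Part (ii)

The construction uses the look-up table idea of Lupanov (1956). For $s\ge3$, let $V=s2^s$, $T=3sV/2$, $N=1$ and $C=5\theta\sqrt V$. The dictionary consists of $s$ tokens $a$, $V$ tokens $b$, one token $l_E$ for each set $E$ of $a$-tokens, and two tokens $\circ,\star$. Thus $d_*=d\le4^s$.

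The trajectory consists of independent triples $(a,b,\circ)$ with $(a,b)$ uniform. It is $4$-mixing, so $\Gamma=2/\sqrt T$ and $C\beta\Gamma/\theta\le12/\sqrt s$. Since $\log d_*\le2s$, we obtain $C\beta\Gamma\sqrt{\log d_*}/\theta\le17$.

Let $E(b)$ be the set of $a$-tokens that precede $b$ in some training triple. The learner outputs

$$
M_2[\circ,a]=3\theta,\quad M_2[l_E,a]=2\theta\mathbf 1\{a\notin E\},\quad M_1[l_{E(b)},b]=2\theta,\quad M_1[\star,\circ]=M_2[\star,\circ]=\theta.
$$

Its squared norm is $(9s+6V+2)\theta^2\le C^2$.

At a position with target $\circ$, we have $g_\circ=3\theta$ and $g_{l_E}=2\theta(\mathbf 1\{a\notin E\}+\mathbf 1\{E=E(b)\})$. Hence $\eta\ge\theta$ if $(a,b)$ occurred in training, and $\eta=-\theta$ otherwise. At least half of all pairs did not occur. At every other position $t\ge3$, we have $\eta=-\theta$ for training and test data alike. The gap is therefore at least $1/6-2/T\ge1/7$. ∎

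## F. Proof of Theorem 4

### F.1 Upper Bound

Let $P\le2\rho d^2$ be the number of parameters. On $\mathcal W$ we have $\|g_w(y)-g_{w'}(y)\|_\infty\le\|\mathsf A_y(w-w')\|_\infty$, where $\mathsf A_y$ has at most $P$ rows, each of norm at most $\beta$. For LNTP, take the map $M\mapsto Mu$. For SANTP, take $\mathsf A_y=\beta I$ and use (9).

The cross-entropy $\ell$ is $2$-Lipschitz in the logits for $\|\cdot\|_\infty$. Hence the process $w\mapsto\sum_i\epsilon_i\lambda_i\ell(w,y_i)$ has sub-Gaussian increments for the seminorm

$$
\|v\|_*=2\Big(\sum_i\lambda_i^2\|\mathsf A_{y_i}v\|_\infty^2\Big)^{1/2}\le b\|v\|,\qquad b=2\beta\|\lambda\|.
$$

The usual bound on Gaussian maxima gives $\mathbb E\|G\|_*\le c\,b\sqrt{\log P}$. For a Euclidean ball of radius $a$ and $\varepsilon\le ab$, (T5) and the volume bound give

$$
\log\mathcal N(\varepsilon)\le\min\Big\{\frac{c\,a^2b^2\log P}{\varepsilon^2},\ P\log\frac{3ab}\varepsilon\Big\}.
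$$

For $\varepsilon>ab$ one point suffices. Passing to a subset of the ball changes $\varepsilon$ by at most a factor $2$.

In (T4), use the second estimate below $ab/P$ and the first above it. The expected supremum is then at most $c\,ab\log^{3/2}P$. So the local complexity is at most $c\beta\log^{3/2}(\rho d)$, and Theorem 1 applies. ∎

### F.2 Lower Bound

**Step 1: weights.** We first find $a_{k,r}\ge0$ such that

$$
a_{k,r}\le\frac{q^{R-r}}K,\qquad a_{k,r}=0\ \text{ if }q^{R-r}\le\tfrac12,\qquad\sum_{k,r}a_{k,r}^2\le1,\qquad\sum_{k,r}a_{k,r}\sqrt{\tau_k}=\frac{3\Phi}8.\tag{12}
$$

Start from $\bar a_{k,r}=\min\{q^{R-r}/K,\ \bar q^{R-r}\sqrt{\tau_k}/\Phi\}$. Let $A$ be the set on which the second term is smaller, and let $x,y$ be the two summands in Definition 2 for this $A$. Then

$$
\sum_{k,r}\bar a_{k,r}\sqrt{\tau_k}=x+\frac{y^2}\Phi\ge x+y-\frac\Phi4\ge\frac{3\Phi}4.
$$

Set to zero the weights with $q^{R-r}\le1/2$. Such weights exist only if $q<1$, and then $\bar a_{k,r}=q^{R-r}\bar a_{k,R}$. If $h$ is the least integer with $q^h\le1/2$, then $\sum_{h\le j<R}q^j\le H/2$. So at least half of the sum survives.

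Scale the weights down to obtain the last identity in (12). Finally, $a_{k,r}\le\sqrt{\tau_k}/\Phi$ gives $\sum a_{k,r}^2\le3/8$.

**Step 2: data.** We use two tokens $\circ,\bullet$. A trajectory of client $k$ consists of $\lfloor T/p_k\rfloor$ segments of length $p_k=\tau_k-\rho$, followed by copies of $\circ$. Each segment carries an independent uniform sign. If the sign is $+1$, all its tokens are $\circ$. If it is $-1$, its first $\tau_k-2\rho$ tokens are $\bullet$ and its last $\rho$ tokens are $\circ$.

This process is Markov. It is $\tau_k$-mixing, because $Z_i$ and $Z_{i+\tau_k}$ involve different segments.

Let $\Xi_{k,r}$ be the sum of the signs in $S_{k,r}$. It has at least $NT/(2R\tau_k)$ terms, so Khintchine's inequality gives

$$
\mathbb E|\Xi_{k,r}|\ge c\sqrt{NT/(R\tau_k)}.\tag{13}
$$

Let $\zeta_{k,r}$ be the sign of $\Xi_{k,r}$, with ties resolved by the sign of the first segment. By symmetry, the $\zeta_{k,r}$ are independent uniform signs, and they are independent of all the $|\Xi_{k,r}|$.

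**Step 3: models.** Define a unit vector $w^\circ$ as follows. For LNTP, set $M_j[\circ,\bullet]=M_j[\bullet,\bullet]=-1/\sqrt{2\rho}$ for all $j$. For SANTP, set $M[\circ,\bullet]=M[\bullet,\bullet]=-1/\sqrt2$. All other entries are zero.

Consider the model $vw^\circ$ with $v\in[0,C]$, and a context containing $j$ copies of $\bullet$. Both possible targets have logit $-z$, where $z=v\kappa j/(\sqrt2\rho)$, and all other logits are zero. The loss is thus $\log(2+(d-2)e^z)$, whose derivative in $z$ is at least $1/3$.

Each $\bullet$ appears in exactly $\rho$ contexts, all within its own segment. So a segment of sign $-1$ has total loss exceeding that of a segment of sign $+1$ by an amount $F_k(v)$ with

$$
F_k'(v)\ge\frac{\kappa(\tau_k-2\rho)}{3\sqrt2}\ge c\,\kappa\tau_k.\tag{14}
$$

Substituting into (4),

$$
\operatorname{gen}_{\rm CE}(\mathbf S,vw^\circ)=\frac1{2KNT}\sum_{k,r}\Xi_{k,r}F_k(v).\tag{15}
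$$

**Step 4: algorithm.** Write $v^{(r)}=\langle\overline W^{(r)},w^\circ\rangle$, and start at $(C/2)w^\circ$. Let

$$
W_k^{(r)}=\operatorname{clip}_{[0,C]}\Big(\frac C2+q\Big(v^{(r-1)}-\frac C2\Big)+\frac C{14}\,Kq^{r-R}a_{k,r}\zeta_{k,r}\Big)\,w^\circ.
$$

This update is $q$-Lipschitz, and $v^{(R)}$ is a nondecreasing function of each $\zeta_{k,r}$.

Put $\Sigma_s=\sum_{r\le s}\sum_ka_{k,r}\zeta_{k,r}$. As long as no clipping occurs,

$$
v^{(s)}-\frac C2=\frac C{14}\,q^{s-R}\Sigma_s.
$$

The argument of the clip in round $s$ is then within $\frac C{14}(q^{s-R}|\Sigma_{s-1}|+1)$ of $C/2$. By (12), $\Sigma_{s-1}\ne0$ implies $q^{s-R}<2$. Hence no clipping occurs at all if $\max_s|\Sigma_s|\le3$.

Fix $(k,r)$, and omit its term from the sums $\Sigma_s$. By Kolmogorov's maximal inequality and (12), all the resulting sums lie in $[-2,2]$ with probability at least $3/4$. This event does not involve $\zeta_{k,r}$. On it, no clipping occurs for either value of $\zeta_{k,r}$, because $a_{k,r}\le1$. Changing that sign from $-1$ to $+1$ then raises $v^{(R)}$ by $Ca_{k,r}/7$. Off this event, the change is nonnegative. By (14),

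$$
\mathbb E\big[\zeta_{k,r}F_k(v^{(R)})\big]\ge c\,C\kappa\,\tau_k\,a_{k,r}.
$$

We combine this with (12), (13), (15) and the independence from Step 2:

$$
\mathbb E[\operatorname{gen}_{\rm CE}]=\frac1{2KNT}\sum_{k,r}\mathbb E|\Xi_{k,r}|\ \mathbb E\big[\zeta_{k,r}F_k(v^{(R)})\big]\ge\frac{c\,C\kappa}{K\sqrt{RNT}}\sum_{k,r}a_{k,r}\sqrt{\tau_k}\ge c\,C\kappa\,\Gamma.\qquad∎
$$
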